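# Nonsmooth Online Aggregative Optimization in Large Populations: One Report per Round Gives Minimax Regret Θ(√(T log T)) per Agent

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies distributed online convex optimization with an aggregative variable when the population is too large for that variable to be computed. In every $D$ rounds only $m$ of the $N$ agents, drawn at random, are heard. Decision sets are bounded and losses are Lipschitz. Either the local losses are jointly convex and the aggregation is affine, or they are smooth and only their sum is convex. An algorithm with short reports is shown to have expected dynamic regret $O\big(T\sqrt{(1+m^{-1}\ln h)/h}\big)$ per agent, where $h=\max\{1,T/(D(1+P))\}$ and $P$ is the average path variation of the comparator. The algorithm does not know $P$, and the bound contains neither $N$ nor a gradient variation. A matching lower bound is proved for nonsmooth jointly convex losses when $N\ge48mT/D$, even with reports of unlimited length. For this class, one report per round therefore gives minimax static regret $\Theta(\sqrt{T\log T})$ per agent, a factor $\sqrt{\log T}$ above the rate without an aggregative variable. The algorithm also runs on every time-varying directed graph with known flooding time, without mixing weights.

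## I. Introduction

In online optimization a decision is committed before its loss is known. In the distributed version, both the decision and the loss are split among agents. In fleets of vehicles or populations of electric loads, an agent's loss also depends on a population average that nobody observes.

Li, Yi and Xie [1] formulated this problem and proposed the gradient tracking algorithm O-DGT. Their regret bound contains a gradient variation term, which they attribute to the aggregative variable. This raises a basic question: *what does it really cost not to know the aggregate?*

The question is sharpest when only a few agents can be heard. Without an aggregative variable this restriction is harmless, since one random agent supplies an unbiased gradient. The aggregate is different. It enters the losses nonlinearly, so an unbiased sample of it is not enough. Samples cannot simply be accumulated either, because learning moves the aggregate. This paper determines the resulting cost up to a constant factor for nonsmooth losses and large populations.

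### A. Related Works

Aggregative optimization was introduced in [2], and its online form in [1]. The regret bound of [1] needs doubly stochastic weights, and its constants grow polynomially with $N$. Its best version needs the variations in advance. Unbalanced graphs are left open there. Carnevale et al. [3] treat strongly convex losses with moving constraints, again with a gradient variation term. In these algorithms every agent transmits in every round.

For a single learner, the optimal dynamic regret is $\Theta(\sqrt{T(1+P)})$ [4], [5], and a delay $D$ costs a factor $\sqrt D$ [6]. Optimal or nearly optimal rates for consensus problems appear in [7], [8]. The closest communication model is that of Liu et al. [9], where a few random clients report after each block of rounds. There a server holds the whole decision, so there is no hidden aggregate. Nonlinear functions of a sampled mean are studied in stochastic compositional optimization [10], [11], for a fixed objective and a single decision maker.

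Several tools below are borrowed. The estimator follows the telescoping principle of multilevel Monte Carlo [12]. Restarting from an average of past iterates goes back to Mann [13]. Combining a grid of stepsizes comes from [5], and charging each of them for its movement from [14]. Delay is reduced to movement as in [15]. The lower bound uses the prior and the integration by parts behind the van Trees inequality [16]. Flooding a random minimum is standard [17].

### B. Our Contributions

1. **Upper bound (Theorems 1 and 2).** Under Assumptions 1 and 2 below, the bound in the abstract is attained without knowing $P$. The new mechanism is a gradient step taken from a heavy-tailed average of past decisions. Its regret bound has a negative term that pays for the tracking error on all time scales at once.
2. **Lower bound (Theorem 3).** For nonsmooth jointly convex losses and $N\ge48mT/D$, the bound is optimal jointly in $T$, $P$, $D$ and $m$, including the logarithm. For losses that are both smooth and jointly convex, with affine aggregation and known $P$, the logarithm disappears (Proposition 1).
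3. **Directed graphs (Corollary 1).** On every time-varying digraph with known flooding time $D$, the expected regret per agent is $O(\sqrt{DT(1+P)})$. Messages contain $O(d\log^2T)$ numbers, where $d$ is the dimension of the aggregate.

*Notations:* $[n]=\{1,\dots,n\}$, $H_n=\sum_{l\le n}1/l$, and $P_S$ is the Euclidean projection onto $S$. For stacked vectors, $\langle x,y\rangle_N=\frac1N\sum_i\langle x_i,y_i\rangle$, with norm $\|\cdot\|_N$. The symbols $O$ and $\Omega$ hide only numerical constants, which have not been optimized.

## II. Preliminaries

### A. Problem Formulation

In round $t\in[T]$, agent $i$ chooses $x_i(t)\in X_i\subset\mathbb R^{n_i}$ and is then shown the function $f_{i,t}$. The global loss on $X=\prod_iX_i$ is

$$f_t(x)=\sum_{i=1}^Nf_{i,t}(x_i,\nu(x)),\qquad \nu(x)=\frac1N\sum_{i=1}^N\psi_i(x_i)\in\mathbb R^d .$$

The data $X_i,\psi_i,f_{i,t}$ are private. No agent observes $\nu(x(t))$ or its realized loss. For a comparator $u(1),\dots,u(T)\in X$, the dynamic regret and the average path variation are

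$$\mathcal R_T(u)=\sum_{t=1}^T\big[f_t(x(t))-f_t(u(t))\big],\qquad V(u)=\frac1N\sum_{i=1}^N\sum_{t<T}\|u_i(t+1)-u_i(t)\| .$$

Losses and comparators are fixed in advance. Taking $u(t)\in\arg\min_X f_t$ gives the regret of [1], and $V(u)=0$ gives static regret. The gradients in the two arguments of $f_{i,t}$ are written $\nabla_1$ and $\nabla_2$.

**Assumption 1.**

1. Each $X_i$ is a nonempty compact convex subset of the unit ball. Each $\psi_i$ is differentiable, with $\|\psi_i\|\le1$ and $\|\nabla\psi_i\|\le1$ on $X_i$.
2. $\|\nabla_1f_{i,t}\|\le1$ and $\|\nabla_2f_{i,t}\|\le1$ on $X_i\times\mathbb R^d$.
3. At least one of the following holds.
   - (a) Every $\psi_i$ is affine and every $f_{i,t}$ is jointly convex. Here $(\nabla_1,\nabla_2)$ denotes any subgradient.
   - (b) Every $f_{i,t}$ is continuously differentiable, both partial gradients are 1-Lipschitz in the second argument, and every $f_t$ is convex on $X$.

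Other bounds reduce to 1 by rescaling $x$, $\nu$ and $f$. Case (b) contains the losses assumed in [1], with $\max_i\sup_{X_i}\|\psi_i\|$ as one more scale parameter. Case (a) contains the nonsmooth target-surrounding losses simulated there, on bounded sets.

### B. Communication Model

Let $T=KD$, padding with zero losses if necessary. Divide time into $K$ *epochs* of $D$ rounds. The agents know $K$, $D$ and $m$.

**Assumption 2.** At the start of epoch $k$, a list $\mathcal I_k$ of $m$ agents is drawn uniformly with replacement, independently of the past. Each listed agent issues a report, and all agents receive these reports at the end of the epoch. There is no other communication.

This describes a shared channel or a server with partial participation. Section III-D realizes it on a graph without a coordinator. For $P\ge0$, define

$$h=\max\Big\{1,\frac{K}{1+P}\Big\},\qquad \Phi(P)=T\sqrt{\frac1h\Big(1+\frac{\ln h}{m}\Big)} .$$

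When $1+P\le K$, this is $\Phi(P)=\sqrt{DT(1+P)(1+m^{-1}\ln h)}$.

## III. Main Results

### A. The Case with Known Path Variation

Decisions are held constant within epochs, and $x_{i,k}$ denotes the decision in epoch $k$. Put $z_{i,k}=\psi_i(x_{i,k})$ for $k\ge1$, and $z_{i,k}=0$ for $k\le0$.

A polled agent reports its contributions at dyadic lags. Old reports then estimate the slow components of the aggregate, and recent reports estimate the fast ones. With $j(l)=\lfloor\log_2(l+1)\rfloor$, set

$$\delta^j_{i,s}=z_{i,s}-\tfrac12\big(z_{i,s-2^j}+z_{i,s-2^{j+1}}\big),\qquad \hat\nu_k=\frac1m\sum_{s=1}^k2^{-j(k-s)}\sum_{i\in\mathcal I_s}\delta_{i,s}^{\,j(k-s)}. \tag{1}$$

Lemma 2 shows that the squared error of (1) is governed by the *energy* of the decision path. For a sequence $\xi$ in a normed space, this is

$$\mathcal E_k(\xi)=\sum_{l\ge1}\frac{\|\xi_k-\xi_{k-l}\|^2}{l(l+1)} .$$

Write $\mathcal E_k^r$ for the same sum restricted to $l\le2^r$.

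Ordinary gradient descent with stepsize $\eta$ can have energy of order $\eta$. The resulting regret estimate, $1/\eta+K\sqrt\eta$, is at best $K^{2/3}$. The remedy is to build the kernel $1/(l(l+1))$ into the update.

Let $J=\lceil\log_2K\rceil$. For a *scale* $r\in\{0,\dots,J\}$, define

$$\rho_r=\sqrt{2^{-r}\Big(1+\frac{r+1}m\Big)},\qquad \eta_r=\frac{2^{-r}}{\rho_r},\qquad \beta_r=\frac1{2(r+1)},\qquad \lambda_r=\frac{\beta_r}{2\eta_r}.$$

Let $p_{r,l}=\beta_r/(l(l+1))$ for $2\le l\le2^r$, and put the remaining probability mass on $p_{r,1}$.

**Algorithm 1 (anchored descent at scale $r$).**

*Initialization:* Choose $x_{i,0}\in X_i$ and set $\hat\nu_0=0$. For $k\le0$, let $x_{i,k}=x_{i,0}$, and let all gradient variables be zero.

*Epoch $k\ge1$, agent $i$:*

1. Compute
$$x_{i,k}=P_{X_i}\Big[\sum_{l=1}^{2^r}p_{r,l}\,x_{i,k-l}-\eta_r\,g_{i,k-2}\Big]. \tag{2}$$
2. If polled, report $g^{(2)}_{i,k-1}$, $z_{i,k}$, and $z_{i,k-2^j}$ for $0\le j<J$.
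3. Play $x_{i,k}$ throughout the epoch. Let $g^{(1)}_{i,k}$ and $g^{(2)}_{i,k}$ be the epoch averages of $\nabla_1f_{i,t}$ and $\nabla_2f_{i,t}$ at $(x_{i,k},\hat\nu_{k-1})$.
4. When the reports arrive, compute $\hat\nu_k$ by (1), and set
$$g_{i,k-1}=g^{(1)}_{i,k-1}+\nabla\psi_i(x_{i,k-1})\,\frac1m\sum_{i'\in\mathcal I_k}g^{(2)}_{i',k-1}.$$

A report has $(J+2)d$ entries. Each agent makes one gradient query per round and stores its past decisions.

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 with $r=\lfloor\log_2h\rfloor$ satisfies $\mathbb E\mathcal R_T(u)=O(N\Phi(P))$ for every comparator with $V(u)\le P$.

*Proof.* See Appendix A.

### B. The Case with Unknown Path Variation

All scales can be run at once. Moving the weights between scales also moves the aggregate, so the weights are anchored in the same way.

**Algorithm 2.** Agent $i$ maintains $x^r_{i,k}$ for every $r\in\{0,\dots,J\}$ by (2), with the same initial point and the same gradients $g_{i,k}$. It carries out steps 2–4 of Algorithm 1 with

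$$x_{i,k}=\sum_rw_{k,r}\,x^r_{i,k}.$$

The common probability vector $w_k$ is given by

$$w_{k,r}\propto2^r\exp(\zeta_{k,r}),\qquad \zeta_k=\sum_lp_{J,l}\,\zeta_{k-l}-\eta_J\hat\ell_{k-3},$$

where $\zeta_k=\hat\ell_k=0$ for $k\le0$. For $k\ge1$, $\hat\ell_k=\frac1m\sum_{i\in\mathcal I_{k+2}}\ell_{i,k}$, where an agent polled in epoch $k+2$ appends to its report the $J+1$ numbers

$$\ell_{i,k,r}=\langle g_{i,k},x^r_{i,k}\rangle+\lambda_r\mathcal E^r_k(x_i^r)+c_0\rho_r,\qquad c_0=3736 .$$

**Theorem 2.** Under Assumptions 1 and 2, Algorithm 2 satisfies $\mathbb E\mathcal R_T(u)=O\big(N\Phi(V(u))\big)$ for every comparator $u$.

*Proof.* See Appendix B.

**Remark 1.** For $D=m=1$, the whole population sends $T$ reports in total, however large $N$ is. Its expected static regret per agent is still $O(\sqrt{T\log T})$.

### C. The Lower Bound

**Theorem 3.** Let $P\ge0$ and $N\ge48mK$. For every randomized algorithm obeying Assumption 2, there are an instance of Assumption 1(a) with $n_i=d=1$ and a comparator with $V(u)\le P$ such that

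$$\mathbb E\mathcal R_T(u)=\Omega(N\Phi(P)).$$

This remains true if the polled agents are selected by any rule based on earlier reports and random bits, and if reports have unlimited length and are written at the end of the epoch.

*Proof.* See Appendix C.

Theorems 2 and 3 determine the minimax regret of class (a) for $N\ge48mK$. The next result shows that the logarithm in this class is caused by nonsmoothness.

**Proposition 1.** Let Assumptions 1 and 2 hold, with both (a) and (b). Algorithm 1 with $r=0$ and stepsize $h^{-1/2}$ in place of $\eta_0$ satisfies $\mathbb E\mathcal R_T(u)=O(NT/\sqrt h)$ whenever $V(u)\le P$. This order is optimal for every $N\ge2$ and $m\ge1$.

*Proof.* See Appendix D.

**Remark 2.** Consider the consensus problem with convex Lipschitz losses $\sum_if_{i,t}(x)$. All agents can run the same projected gradient iteration on the reported gradients. By Lemma 3 with $r=0$, this gives $O(NT/\sqrt h)$ already for $m=1$. In the setting of Theorem 3, the price of the aggregative variable is therefore the factor $\sqrt{1+m^{-1}\ln h}$, up to a constant.

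### D. Time-Varying Directed Graphs

A sequence of digraphs has *flooding time* $D$ if, within each epoch, every agent reaches every other along edges present in strictly increasing rounds. The $Q$-strongly connected sequences of [1] have flooding time $(N-1)Q$.

**Corollary 1.** Under Assumption 1, on every sequence of digraphs with known flooding time $D$, Algorithm 2 can be run with messages of $O(d\log^2(2K))$ real numbers so that

$$\mathbb E\mathcal R_T(u)=O\Big(N\min\big\{T,\sqrt{DT(1+V(u))}\big\}\Big).$$

For every $N\ge2$ and $D$, there is such a sequence on which this order cannot be improved, even with unlimited messages.

*Proof.* Take $m=J+1$, so that $\ln h\le m$. At the start of an epoch, every agent draws $m$ independent uniform keys in $[0,1]$, one for each of $m$ slots. In each slot it forwards the smallest key seen so far, together with the report of that key's owner. After $D$ rounds, all agents hold the reports of the same $m$ independent uniform agents. Hence Theorem 2 applies.

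For the lower bound, let the graph be complete in the last round of each epoch and empty otherwise, and apply Step 1 of Appendix C. ∎

The agents need no mixing weights, no out-degrees and no knowledge of $N$. In contrast with [1], the guarantee holds in expectation, and the messages are longer by a polylogarithmic factor.

## IV. An Example

The gradient variation term of [1] cannot be removed by a better analysis of O-DGT. Let $N=2$, $X_i=[-1,1]$, $\psi_i=Id$, and

$$f_{1,t}=\big(\tfrac14+\tfrac34(-1)^t\big)\nu,\qquad f_{2,t}=\big(\tfrac14-\tfrac34(-1)^t\big)\nu .$$

The agents average exactly at odd $t$ and do not communicate at even $t$. The assumptions of [1] hold. The global loss $f_t=\nu/2$ never changes, and its minimizer is $(-1,-1)$.

The gradient tracker of O-DGT is

$$y_{i,t+1}=\sum_ja_{ij,t}y_{j,t}+\nabla_2f_{i,t+1}-\nabla_2f_{i,t},\qquad y_{i,0}=\nabla_2f_{i,0}.$$

It gives $y_{2,t}=-5/4$ for even $t\ge2$ and $y_{2,t}=1/4$ for odd $t\ge3$. The update $x_{2,t+1}=P_{X_2}[x_{2,t}-y_{2,t}/\sqrt t]$ therefore converges to $+1$, and $\liminf\mathcal R_T/T\ge1/2$. On the same instance, Corollary 1 with $D=2$ gives expected regret $O(\sqrt T)$.

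## V. Conclusion

For nonsmooth jointly convex losses with affine aggregation and $N\ge48mK$, the minimax dynamic regret under polling is $\Theta(N\Phi(P))$. It is attained with short reports and without knowing $P$. The upper bound also covers smooth losses for which only the sum is convex. Whether the logarithm is necessary in that class remains open, as does the exact rate for smaller populations.

## Appendix

For the analysis, draw two further lists $\mathcal I_{K+1}$ and $\mathcal I_{K+2}$, so that $g_k$ and $\hat\ell_k$ are defined for all $k\le K$. In both algorithms, $x_k$ is determined by $\mathcal I_1,\dots,\mathcal I_{k-1}$, and $\|g_{i,k}\|\le2$. Stacked decisions carry the norm $\|\cdot\|_N$, and weights carry the $\ell_1$ norm.

The definitions give

$$p_{r,l}\ge\frac{\beta_r}{l(l+1)}\quad(1\le l\le2^r),\qquad \sum_l(l-1)p_{r,l}\le\beta_r\sum_{l=2}^{2^r}\frac1l\le\frac12, \tag{3}$$

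$$\eta_r\le\rho_r\le\sqrt2,\qquad \frac1{m\lambda_r}\le4\rho_r,\qquad (m2^r)^{-1/2}\le\rho_r. \tag{4}$$

### A. Proof of Theorem 1

**Lemma 1.** For $x,u\in X$ and $v\in\mathbb R^d$, let

$$G_i=\nabla_1f_{i,t}(x_i,v)+\nabla\psi_i(x_i)\frac1N\sum_{i'}\nabla_2f_{i',t}(x_{i'},v).$$

Then

$$\tfrac1N\big[f_t(x)-f_t(u)\big]\le\langle G,x-u\rangle_N+4\|v-\nu(x)\| .$$

If both (a) and (b) hold, the last term can be replaced by $\frac12\|v-\nu(x)\|^2$.

*Proof.* In case (b), $G=\nabla f_t(x)$ when $v=\nu(x)$. For general $v$, each $G_i$ differs from that value by at most $2\|v-\nu(x)\|$. Convexity and $\|x_i-u_i\|\le2$ give the claim.

In case (a), let $(a_i,b_i)$ be the subgradient at $(x_i,v)$. The subgradient inequality gives

$$f_{i,t}(x_i,\nu(x))-f_{i,t}(u_i,\nu(u))\le\langle a_i,x_i-u_i\rangle+\langle b_i,\nu(x)-\nu(u)\rangle+R_i,$$

where $R_i=f_{i,t}(x_i,\nu(x))-f_{i,t}(x_i,v)-\langle b_i,\nu(x)-v\rangle$. Since the $\psi_i$ are affine, the inner products average to $\langle G,x-u\rangle_N$. Finally, $R_i\le2\|v-\nu(x)\|$, and $R_i\le\frac12\|v-\nu(x)\|^2$ under (b). ∎

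**Lemma 2.** If each $x_s$ is determined before $\mathcal I_s$ is drawn, then

$$\mathbb E\|\hat\nu_k-\nu(x_k)\|^2\le\frac{24}m\Big(\mathbb E\,\mathcal E_k(x)+\frac1k\Big),\qquad \mathbb E\|\hat\nu_k-\nu(x_k)\|\le\frac{15}{\sqrt m}\Big(\mathbb E\sqrt{\mathcal E_k(x)}+\frac1{\sqrt k}\Big).$$

*Proof.* Let $\Lambda_j=\{2^j-1,\dots,2^{j+1}-2\}$ be the set of lags $l$ with $j(l)=j$. Then $\Lambda_{j+1}$ is the disjoint union of $\Lambda_j+2^j$ and $\Lambda_j+2^{j+1}$.

Fix $i$ and put $A_j=2^{-j}\sum_{l\in\Lambda_j}z_{i,k-l}$. Then $A_0=z_{i,k}$, $A_j=0$ for large $j$, and

$$A_j-A_{j+1}=2^{-j}\sum_{l\in\Lambda_j}\delta^j_{i,k-l}.$$

Since $\delta^j_{i,s}=0$ for $s\le0$, telescoping yields

$$z_{i,k}=\sum_{s=1}^k2^{-j(k-s)}\delta^{\,j(k-s)}_{i,s}.$$

Hence, for fixed $k$, the error $e=\hat\nu_k-\nu(x_k)$ is a sum of martingale differences indexed by $s$. Their conditional second moments are at most the predictable quantities

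$$v_s=\frac{4^{-j(k-s)}}{m}\,\big\|\delta_s^{\,j(k-s)}\big\|_N^2 .$$

Let $\epsilon_l=\|z_k-z_{k-l}\|_N$. The triangle and Cauchy–Schwarz inequalities give

$$\|\delta^j_{k-l}\|_N^2\le2\epsilon_l^2+\epsilon_{l+2^j}^2+\epsilon_{l+2^{j+1}}^2 .$$

Also $4^{-j}\le4/(l+1)^2$ on $\Lambda_j$, and $\epsilon_0=0$. Therefore $W=\sum_sv_s$ satisfies

$$mW\le6\sum_j4^{-j}\sum_{l\in\Lambda_j}\epsilon_l^2\le24\sum_{l\ge1}\frac{\epsilon_l^2}{l(l+1)}\le24\Big(\mathcal E_k(x)+\frac1k\Big).$$

The last step uses $\epsilon_l\le\|x_k-x_{k-l}\|_N$ for $l<k$ and $\epsilon_l\le1$ for $l\ge k$. The first claim follows from $\mathbb E\|e\|^2\le\mathbb EW$.

The second claim uses Lenglart's argument [18]. For $\alpha>0$, keep only the differences with $v_1+\dots+v_s\le\alpha^2$. Their sum equals $e$ when $W\le\alpha^2$, and its second moment is at most $\mathbb E\min\{W,\alpha^2\}$. Thus

$$\Pr(\|e\|>\alpha)\le\Pr(W>\alpha^2)+\mathbb E\min\{W/\alpha^2,1\}.$$

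Integrating over $\alpha$ gives $\mathbb E\|e\|\le3\,\mathbb E\sqrt W$, and $3\sqrt{24}<15$. ∎

The next lemma covers two geometries.

- *Euclidean:* $Z=X_i$ and $\mathcal B(v,\xi)=\frac12\|v-\xi\|^2$.
- *Entropic:* $Z$ is a simplex with the $\ell_1$ norm, $\mathcal B$ is the relative entropy, and $\xi_0$ has positive entries.

In both, $\mathcal B(v,\xi)\ge\frac12\|v-\xi\|^2$. The dual norm is written $\|\cdot\|_*$.

**Lemma 3.** Let $\eta>0$ and let $\Delta\ge1$ be an integer. Suppose $\|q_k\|_*\le Q$ for all $k$, with $q_k=0$ and $\xi_k=\xi_0$ for $k\le0$. For $k\ge1$, let

$$\xi_k=\arg\min_{\xi\in Z}\Big\{\eta\langle q_{k-\Delta},\xi\rangle+\sum_lp_{r,l}\,\mathcal B(\xi,\xi_{k-l})\Big\}.$$

Then $\|\xi_k-\xi_{k-1}\|\le2\eta Q$, $\mathcal E_k(\xi)\le8\eta Q$, and

$$\sum_{k=1}^K\Big[\langle q_k,\xi_k-v_k\rangle+\frac{\beta_r}{2\eta}\mathcal E^r_k(\xi)\Big]\le\frac{B}{\eta}+2\Delta\eta Q^2K. \tag{5}$$

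In the Euclidean case, $v_k\in Z$ is arbitrary and $B=3\big(1+\sum_{k<K}\|v_{k+1}-v_k\|\big)$. In the entropic case, $v_k\equiv v$ is constant and $B=\frac32\mathcal B(v,\xi_0)$.

*Proof.* In the Euclidean case, $\xi_k$ is the projection of $\sum_lp_{r,l}\xi_{k-l}-\eta q_{k-\Delta}$. It therefore lies within $\eta Q$ of the anchor $\sum_lp_{r,l}\xi_{k-l}\in Z$. By induction and (3),

$$\|\xi_k-\xi_{k-1}\|\le\eta Q+\sum_lp_{r,l}\|\xi_{k-1}-\xi_{k-l}\|\le\eta Q+\tfrac12\cdot2\eta Q .$$

In the entropic case, $\xi_k\propto\xi_0\exp(\zeta_k)$ coordinatewise, where $\zeta_k=\sum_lp_{r,l}\zeta_{k-l}-\eta q_{k-\Delta}$. The same induction applies to $\zeta$ in the $\ell_\infty$ norm, and the softmax map is 1-Lipschitz from $\ell_\infty$ to $\ell_1$.

With $\sigma=2\eta Q$, splitting the sum at $l=2/\sigma$ gives

$$\mathcal E_k(\xi)\le\sum_l\frac{\min\{2,l\sigma\}^2}{l(l+1)}\le4\sigma .$$

For (5), extend $v_k=v_1$ to $k\le0$ and put $v'_k=v_{k-\Delta}$. First-order optimality and the three-point identity give

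$$\eta\langle q_{k-\Delta},\xi_k-v'_k\rangle\le\sum_lp_{r,l}\big[\mathcal B(v'_k,\xi_{k-l})-\mathcal B(v'_k,\xi_k)-\mathcal B(\xi_k,\xi_{k-l})\big].$$

By (3), the last terms contribute at most $-\frac{\beta_r}2\mathcal E^r_k(\xi)$.

Sum over $1\le k\le K+\Delta$. For each $l$, the differences $\mathcal B(v'_{k-l},\xi_{k-l})-\mathcal B(v'_k,\xi_k)$ telescope to at most $l\,\mathcal B(v_1,\xi_0)$. In the Euclidean case, $\mathcal B(v_1,\xi_0)\le2$, and replacing $v'_{k-l}$ by $v'_k$ costs at most $2\|v'_k-v'_{k-l}\|$. These costs sum to at most $2l\sum_{k<K}\|v_{k+1}-v_k\|$.

Since $\sum_llp_{r,l}\le3/2$, this proves (5) with $\xi_{k+\Delta}$ in the inner product and without the last term. That term accounts for $\langle q_k,\xi_k-\xi_{k+\Delta}\rangle\le2\Delta\eta Q^2$. ∎

**Proof of Theorem 1.** Assumption 1 gives

$$|f_t(x)-f_t(u)|\le2\sum_i\|x_i-u_i\|.$$

If $1+P>K$, then $\Phi(P)=T$ and this already proves the theorem. Assume from now on that $1+P\le K$.

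Let $u_k$ be the comparator in the first round of epoch $k$. Replacing $u(t)$ by $u_k$ throughout each epoch changes the regret by at most $2NDP$.

Apply Lemma 1 with $v=\hat\nu_{k-1}$, and average over the epoch. The averaged vector $G$ is the conditional expectation of $g_k$ given $\mathcal I_1,\dots,\mathcal I_k$. Hence

$$\frac{\mathbb E\mathcal R_T(u)}{ND}\le2P+\mathbb E\sum_{k=1}^K\Big[\langle g_k,x_k-u_k\rangle_N+4\|\hat\nu_{k-1}-\nu(x_k)\|\Big]. \tag{6}$$

The last norm is at most 1 for $k=1$. For $k\ge2$, it is at most $\|\hat\nu_{k-1}-\nu(x_{k-1})\|+\|x_k-x_{k-1}\|_N$. Define

$$c_k(\xi)=60\sqrt{\mathcal E_k(\xi)/m}+4\|\xi_k-\xi_{k-1}\| .$$

Lemma 2 turns (6) into

$$\frac{\mathbb E\mathcal R_T(u)}{ND}\le2P+4+120\sqrt K+\mathbb E\sum_{k=1}^K\big[\langle g_k,x_k-u_k\rangle_N+c_k(x)\big]. \tag{7}$$

This inequality holds for both algorithms.

A path in a unit ball has $\mathcal E_k\le\mathcal E_k^r+4\cdot2^{-r}$. Moreover, $60\sqrt{E/m}\le\lambda_rE+900/(m\lambda_r)$ for all $E\ge0$. By (4), every such path satisfies

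$$c_k(\xi)\le\lambda_r\mathcal E_k^r(\xi)+3720\rho_r+4\|\xi_k-\xi_{k-1}\|. \tag{8}$$

Let $x^r$ be the path generated by (2). Apply Lemma 3 to each agent with $Q=\Delta=2$, and average over the agents. The steps are at most $4\eta_r$, so (8) and (5) give

$$c_k(x^r)\le\lambda_r\mathcal E^r_k(x^r)+c_0\rho_r, \tag{9}$$

$$\sum_{k=1}^K\big[\langle g_k,x_k^r-u_k\rangle_N+\lambda_r\mathcal E^r_k(x^r)+c_0\rho_r\big]\le3(1+P)2^r\rho_r+(16+c_0)K\rho_r. \tag{10}$$

For $r=\lfloor\log_2h\rfloor$,

$$(1+P)2^r\le K,\qquad K\rho_r\ge\sqrt{K(1+P)}\ge1+P,\qquad DK\rho_r\le2\Phi(P).$$

By (9) and (10), the right side of (7) is therefore $O(K\rho_r)$, which proves the theorem. ∎

### B. Proof of Theorem 2

Put $P=V(u)$, assume as before that $1+P\le K$, and let $r^*=\lfloor\log_2h\rfloor$. Since $\|x^r_{i,k}\|\le1$,

$$\|x_k-x_{k-l}\|_N\le\sum_rw_{k,r}\|x^r_k-x^r_{k-l}\|_N+\|w_k-w_{k-l}\|_1 .$$

Minkowski's inequality gives $c_k(x)\le\sum_rw_{k,r}c_k(x^r)+c_k(w)$. With $\ell_k=\frac1N\sum_i\ell_{i,k}$, inequality (9) then yields

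$$\langle g_k,x_k\rangle_N+c_k(x)\le\langle\ell_k,w_k\rangle+c_k(w). \tag{11}$$

By Lemma 3, $\lambda_r\mathcal E_k^r(x^r_i)\le16\lambda_r\eta_r\le4$. Thus $\|\hat\ell_k\|_\infty\le Q_0:=6+\sqrt2\,c_0$.

The weights follow the entropic recursion of Lemma 3 at scale $J$, with $\Delta=3$. Let $v$ be the vertex corresponding to $r^*$. Then $\mathcal B(v,w_0)\le J-r^*+1$ and $1/\eta_J\le2K\rho_J$. Combining (5) with (8) gives

$$\sum_{k=1}^K\big[\langle\hat\ell_k,w_k-v\rangle+c_k(w)\big]=O\big((J-r^*+1)K\rho_J\big)=O(K\rho_{r^*}). \tag{12}$$

The last step holds because, with $n=J-r^*$, one has $\rho_J^2\le2^{-n}(1+n)\rho_{r^*}^2$, and $(1+n)^32^{-n}$ is bounded.

Both $w_k$ and $\ell_k$ are determined before $\mathcal I_{k+2}$ is drawn. Hence $\hat\ell_k$ can be replaced by $\ell_k$ in the expectation of (12). Finally, $\sum_k[\ell_{k,r^*}-\langle g_k,u_k\rangle_N]$ is the left side of (10), which is $O(K\rho_{r^*})$. Substituting (11) and (12) into (7) completes the proof. ∎

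### C. Proof of Theorem 3

The instances are random, and a bound on the average regret yields a fixed instance. Let $X_i=[-1,1]$ and $N_1=\lfloor N/2\rfloor$, so that $1/3\le N_1/N\le1/2$.

Use $S=\min\{K,1+\lfloor P/2\rfloor\}$ independent segments of $K'=\lfloor K/S\rfloor$ epochs each. Leftover epochs have zero loss. Then $SK'\ge K/2$ and $h/2\le K'\le3h$. A comparator that changes only between segments has $V(u)\le2(S-1)\le P$.

It suffices to treat one segment. Condition on all earlier segments and on all random bits of the algorithm, which is then deterministic.

**Step 1: the term $T/\sqrt h$.** Agents $i\le N_1$ have $\psi_i=Id$ and zero loss. The others have $\psi_i=0$ and loss $\varepsilon_k\nu$ in epoch $k$, where the $\varepsilon_k$ are independent uniform signs.

The decisions of the first group in epoch $k$ are independent of $\varepsilon_k$, so the algorithm has expected loss zero. By Khintchine's inequality, the comparator $u_i=-\operatorname{sign}\sum_k\varepsilon_k$ has expected loss at most $-\frac29ND\sqrt{K'/2}$. Summing over segments gives regret $\Omega(NT/\sqrt h)$.

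This step needs only $N\ge2$. It allows arbitrary communication at the ends of epochs.

If $m>K'$, then $\ln h\le m$ and the theorem is proved. Assume $m\le K'$. It remains to construct a second instance with regret $\Omega\big(NT\sqrt{\ln h/(mh)}\big)$.

**Step 2: agents that wake up at hidden times.** Put

$$M=\lceil\sqrt{mK'}\rceil\le K',\qquad L=\lfloor K'/M\rfloor,\qquad \kappa=\frac1{132\sqrt{H_M}} .$$

Then $mL\le M$. The segment consists of $M$ *stages* of $L$ epochs each, followed by zero losses.

Draw $\theta_1,\dots,\theta_M$ independently with density $\varphi(\vartheta)=2\cos^2(\pi\vartheta)$ on $[-\frac12,\frac12]$. Its score has mean zero and variance $4\pi^2$.

Given $\theta$, each agent $i\le N_1$ independently draws a *type* $(\tau_i,s_i)$:

- For each $b\in[M]$, with probability $1/(2M)$ it has $\tau_i=b$. In that case $s_i\in\{\pm1\}$ has mean $\theta_b$.
- Otherwise $(\tau_i,s_i)=(\infty,0)$.

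All agents $i>N_1$ have type $(\infty,0)$. Let $\psi_i=Id$. In stage $a$, the loss is

$$f_{i,t}(x_i,\nu)=|\nu|-\mu_{a,\tau_i}s_ix_i,\qquad \mu_{a,b}=\frac{\kappa\,\mathbf 1\{b\le a\}}{a-b+1}.$$

Assumption 1(a) holds.

The comparator sets $u_i=s_i$ for $i\le N_1$. The remaining agents, who are at least as many, cancel this sum so that $\nu(u)=0$. Its expected loss per agent in a round of stage $a$ is $-\Gamma_a/2$, where

$$\Gamma_a=\frac{N_1}N\cdot\frac{\kappa H_a}M .$$

**Step 3: what the reports reveal.** It can only help the algorithm to tell agent $i$ its type at the start of stage $\tau_i$. Likewise, let a poll in stage $a'$ disclose the polled agent's type if $\tau_i\le a'$, and the fact that $\tau_i>a'$ otherwise. Every possible report is a function of these disclosures.

Fix a round $t$ in stage $a$, and let $\mathcal H$ be the record of the earlier polls. Call an agent *exposed* if its type has been disclosed.

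Each value of $\mathcal H$ is a product event in the types. So the types are independent given $(\mathcal H,\theta)$. For an unexposed agent $i\le N_1$, the probability $q_{i,b}$ of $\tau_i=b$ does not depend on $\theta$. It is at most $1/M$, because $\tau_i=\infty$ has prior probability $1/2$ and is never excluded. Given $\tau_i=b$, the sign still has mean $\theta_b$.

The same statements hold before every poll. Hence the number $n_b$ of exposed agents with $\tau_i=b\le a$ satisfies

$$\mathbb En_b\le\frac{mL(a-b+1)}M\le a-b+1. \tag{13}$$

The posterior density of $\theta$ is proportional to

$$\prod_b\varphi(\theta_b)\prod_{i\text{ exposed}}(1+s_i\theta_{\tau_i}).$$

The derivative of its logarithm in the direction $(\mu_{a,b})_b$ is

$$Z=\sum_{b\le a}\mu_{a,b}\frac{\varphi'(\theta_b)}{\varphi(\theta_b)}+\sum_{i\text{ exposed}}\frac{\mu_{a,\tau_i}s_i}{1+s_i\theta_{\tau_i}} .$$

Given $\theta$, the second sum is a martingale along the polls. Indeed, a sign $s$ of mean $\theta_b$ makes $s/(1+s\theta_b)$ centered, with variance $1/(1-\theta_b^2)\le4/3$. By (13),

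$$\mathbb EZ^2\le\sum_{b\le a}\mu_{a,b}^2\Big(4\pi^2+\frac43\mathbb En_b\Big)\le\kappa^2\Big(\frac{2\pi^4}3+\frac43H_M\Big)\le67\kappa^2H_M .$$

Consequently, $\mathbb E|Z|\le1/16$.

**Step 4: responding to the signs makes the aggregate uncertain.** For $b\le a$, let $\chi^\pm_{i,b}$ be the decision that an unexposed agent $i\le N_1$ makes in round $t$, given $\mathcal H$, if its type is $(b,\pm1)$. Define the $\mathcal H$-measurable quantities

$$\phi_b=\frac1N\sum_{\substack{i\le N_1\\ \text{unexposed}}}q_{i,b}\,\frac{\chi^+_{i,b}-\chi^-_{i,b}}2,\qquad \gamma=\sum_{b\le a}\mu_{a,b}\phi_b .$$

Then $|\gamma|\le\Gamma_a$. Agents with $\tau_i>a$ do not know their signs. Therefore

$$Y:=\mathbb E[\nu(x(t))\mid\mathcal H,\theta]=Y_0(\mathcal H)+\sum_{b\le a}\phi_b\theta_b .$$

The derivative of $Y$ in the direction $(\mu_{a,b})_b$ is exactly $\gamma$.

Let $F$ be the projection onto $[-|\gamma|,|\gamma|]$. The posterior density vanishes on the boundary of its cube, so integration by parts gives

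$$\gamma\Pr\big(|Y|<|\gamma|\bigm|\mathcal H\big)=-\mathbb E[F(Y)Z\mid\mathcal H].$$

Since $|F|\le|\gamma|\le\Gamma_a$, it follows that

$$\mathbb E\big[|Y|\bigm|\mathcal H\big]\ge|\gamma|\Pr\big(|Y|\ge|\gamma|\bigm|\mathcal H\big)\ge|\gamma|-\Gamma_a\,\mathbb E\big[|Z|\bigm|\mathcal H\big].$$

By Jensen's inequality,

$$\mathbb E|\nu(x(t))|\ge\mathbb E\gamma-\Gamma_a/16. \tag{14}$$

Next consider the reward $\frac1N\sum_i\mu_{a,\tau_i}s_ix_i(t)$. For an unexposed agent with $\tau_i=b\le a$, the conditional mean of $s_ix_i(t)$ is

$$\tfrac12(\chi^+_{i,b}-\chi^-_{i,b})+\tfrac12\theta_b(\chi^+_{i,b}+\chi^-_{i,b}).$$

The first parts contribute $\gamma$ in total. The second part is at most $1/2$, so these parts contribute at most $\frac12\mathbb E\frac1N\sum_i\mu_{a,\tau_i}=\Gamma_a/4$ in expectation.

By (13) and $N\ge48mK$, the exposed agents contribute at most

$$\frac1N\sum_{b\le a}\mu_{a,b}\,\mathbb En_b\le\frac{\kappa\,a\,mL}{NM}\le\frac{\kappa}{48M}\le\frac{\Gamma_a}{16}.$$

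Combining these bounds with (14), the terms $\mathbb E\gamma$ cancel, and

$$\frac1N\,\mathbb E\big[f_t(x(t))-f_t(u)\big]\ge\Gamma_a\Big(\frac12-\frac1{16}-\frac14-\frac1{16}\Big)=\frac{\Gamma_a}8 .$$

**Step 5: summation.** One has $\sum_{a\le M}H_a\ge MH_M/2$ and $L\ge K'/(4\sqrt{mK'})$. So the regret per agent in one segment is at least

$$\frac{LD\kappa H_M}{48}=\Omega\Big(DK'\sqrt{\frac{H_M}{mK'}}\Big).$$

Also $H_M\ge\max\{1,\frac12\ln K'\}\ge\frac13\ln h$. Summing over the segments gives total regret $\Omega\big(NT\sqrt{\ln h/(mh)}\big)$. The larger of this bound and that of Step 1 is $\Omega(N\Phi(P))$. ∎

### D. Proof of Proposition 1

Assume $1+P\le K$, the other case being trivial as in Appendix A. Let $\eta=h^{-1/2}$. By Lemma 1, inequality (6) holds with $\frac12\|\hat\nu_{k-1}-\nu(x_k)\|^2$ as its last term.

Lemma 3 bounds the linear terms by $3(1+P)/\eta+16\eta K$. It also gives $\mathcal E_k(x)\le16\eta$ and $\|x_k-x_{k-1}\|_N\le4\eta$. By Lemma 2, for $k\ge2$,

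$$\mathbb E\|\hat\nu_{k-1}-\nu(x_k)\|^2\le48\Big(16\eta+\frac1{k-1}\Big)+32\eta^2 .$$

The right side of (6) is therefore

$$O\big((1+P)/\eta+\eta K+\ln(2K)\big)=O(K/\sqrt h).$$

Optimality follows from Step 1 of Appendix C, whose losses are linear. ∎

## References

[1] X. Li, X. Yi, and L. Xie, "Distributed online convex optimization with an aggregative variable," arXiv:2007.06844, 2020.

[2] X. Li, L. Xie, and Y. Hong, "Distributed aggregative optimization over multi-agent networks," *IEEE Trans. Autom. Control*, 2022.

[3] G. Carnevale, A. Camisa, and G. Notarstefano, "Distributed online aggregative optimization for dynamic multi-robot coordination," arXiv:2104.09847, 2021.

[4] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *ICML*, 2003.

[5] L. Zhang, S. Lu, and Z.-H. Zhou, "Adaptive online learning in dynamic environments," *NeurIPS*, 2018.

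[6] M. J. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Trans. Inf. Theory*, 2002.

[7] Y. Wan, T. Wei, M. Song, and L. Zhang, "Nearly optimal regret for decentralized online convex optimization," *COLT*, 2024.

[8] S. Yang, W. Yang, W. Jiang, Y. Wan, and L. Zhang, "Optimal regret for communication-efficient decentralized online learning," arXiv:2610.38334, 2026.

[9] Y. Liu, L. Yang, and S. Lei, "OCO-S²: Online convex optimization with stateful costs and sparse communication," arXiv:2605.16047, 2026.

[10] M. Wang, E. X. Fang, and H. Liu, "Stochastic compositional gradient descent: Algorithms for minimizing compositions of expected-value functions," *Math. Program.*, 2017.

[11] Z. Zhang and G. Lan, "Optimal algorithms for convex nested stochastic composite optimization," arXiv:2011.10076, 2020.

[12] M. B. Giles, "Multilevel Monte Carlo path simulation," *Oper. Res.*, 2008.

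[13] W. R. Mann, "Mean value methods in iteration," *Proc. Amer. Math. Soc.*, 1953.

[14] P. Zhao, Y.-H. Yan, Y.-X. Wang, and Z.-H. Zhou, "Non-stationary online learning with memory and non-stochastic control," *J. Mach. Learn. Res.*, 2023.

[15] H. Qiu, A. Jacobsen, E. Esposito, and M. Zhang, "Parameter-free dynamic regret: Time-varying movement costs, delayed feedback, and memory," arXiv:2602.06902, 2026.

[16] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1995.

[17] D. Mosk-Aoyama and D. Shah, "Fast distributed algorithms for computing separable functions," *IEEE Trans. Inf. Theory*, 2008.

[18] E. Lenglart, "Relation de domination entre deux processus," *Ann. Inst. H. Poincaré B*, 1977.
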